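\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{obs}{Observation}

\newcommand{\Rset}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{Lower bounds on the size of formulations in distributionally robust possibilistic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with a linear constraint whose $n$ coefficients are fuzzy intervals, coupled by a fuzzy budget on the deviation $\|\pmb{B}(\pmb{a}-\hat{\pmb{a}})\|_p$. Guillaume, Kasperski and Zieli\'nski evaluate such a constraint by the worst-case Conditional Value at Risk. They keep $\ell$ levels of the possibility distribution and obtain a deterministic equivalent of size $O(n\ell)$. It is shown that this size is nearly optimal when the matrix $\pmb{B}$ is arbitrary. Namely, fix the risk level, the norm and $\vartheta\in(0,1)$. For all large $\ell$ and all $n\geq \ell^{\vartheta}$, there is an instance for which every exact linear, second-order cone, power cone or exponential cone formulation has size at least $(n\ell)^{1-\vartheta}$. If the model with all levels is to be approximated with a small relative error~$\eta$, then such formulations need size $\eta^{-1/3+\vartheta}$ for some instances with $n\leq\eta^{-\vartheta}$. No complexity assumption is used. It is also shown that, for membership functions of power type, $O(\eta^{-1/2})$ suitably placed levels are enough, whereas the uniform grid can require $1/\eta$. The exponent $1/2$ is optimal for weighted sums of levels.
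\end{abstract}

\section{Introduction}

An uncertain constraint is usually passed to a solver in the form of a deterministic equivalent, and the size of this equivalent largely decides whether a model of uncertainty is usable. In robust optimization, a single scenario set is dualized. In \emph{distributionally robust} models based on nested confidence sets~\cite{WKS14}, each set is dualized separately, so the size is multiplied by the number of sets.

A possibility distribution provides a continuum of nested confidence sets, one for each level $\lambda\in[0,1]$ (see, e.g.,~\cite{D06}). Guillaume, Kasperski and Zieli\'nski~\cite{GKZ21,GKZ22} built an optimization framework on this fact. In their model, each confidence set is the intersection of a box with a ball in the norm $\|\pmb{B}\,\cdot\|_p$, where the matrix $\pmb{B}$ describes interactions among the $n$ coefficients. The constraint bounds the worst-case \emph{Conditional Value at Risk} (CVaR). After replacing $[0,1]$ with a uniform grid of step $1/\ell$, they get linear or second-order cone formulations of size $O(n\ell)$. The grid can cause a relative error of $1/\ell$, so an accurate model is large.

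There are reasons to hope that the factor $\ell$ can be avoided. All the confidence sets are determined by $O(n^2)$ numbers, and they differ only in their right-hand sides, which depend smoothly on one parameter. Moreover, auxiliary variables can replace a fine grid with a system of logarithmic size. The best known example is the polyhedral approximation of the second-order cone~\cite{BN01}. One may thus ask for a formulation whose size is polynomial in $n$ and $\log\ell$.

In this paper, we will show that the size $O(n\ell)$ is in fact nearly optimal for general $\pmb{B}$. We allow any number of auxiliary variables and linear equations, together with arbitrary convex constraints of dimension at most three. This covers linear, second-order cone, power cone and exponential cone programs, but not large semidefinite blocks. For any fixed risk level, norm and $\vartheta\in(0,1)$, we prove the lower bound $(n\ell)^{1-\vartheta}$, provided that $\ell$ is large and $n\geq\ell^\vartheta$. We also show that approximating the original, undiscretized constraint with a small relative error $\eta$ can require size $\eta^{-1/3+\vartheta}$, where $n\leq\eta^{-\vartheta}$. In our instances all coefficients have the same triangular membership function. The difficulty lies in $\pmb{B}$, which is ill-conditioned, and we do not claim these bounds for $\pmb{B}=\pmb{I}$. On the other hand, the uniform grid can be improved. For the membership functions of power type used in~\cite{GKZ22}, we give a rule with $O(\eta^{-1/2})$ levels and show that no weighted sum of levels has a better exponent. For unrestricted approximate formulations, we do not close the gap between $1/3$ and $1/2$.

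Our results belong to the theory of \emph{extended formulations}~\cite{Y91,GPT13}. Exponential lower bounds for the correlation polytope were derived from the unique disjointness matrix in~\cite{FMPTW15}. They were extended to approximations in~\cite{BFPS15} and to semidefinite blocks of fixed size in~\cite{FP13}. Obstructions to representations by products of small cones were found in~\cite{A19,S20}. Polytopes with at most $N$ vertices, dimension $N^{o(1)}$ and linear extension complexity $N^{1-o(1)}$ were constructed in~\cite{KSZ22}. We need a bound of this last kind that also tolerates errors and nonlinear constraints. The main obstacle, however, is that the $\ell$ confidence sets cannot be chosen one by one. We overcome it by letting the level $\lambda$ drive a counter, which exposes different rows of a unique disjointness matrix at different levels. It is known that a linear program with one parameter can pass through exponentially many states~\cite{M80}, and this was used to prove NP-hardness results in~\cite{DS19}. Our counter is a variant of the zigzag approximation of the square function~\cite{Y17,BHH22}. We are not aware of an earlier lower bound on formulations of the possibilistic constraint.

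The rest of the paper has the following structure. Section~\ref{secmodel} recalls the model and defines the size of a formulation. Section~\ref{sectool} gives a criterion for the size to be large. In Section~\ref{seccon}, we construct a possibility distribution that meets this criterion, and in Section~\ref{secsize} we derive the lower bounds. Section~\ref{seclev} is devoted to the choice of levels.

\section{Possibilistic CVaR constraint and its formulations}
\label{secmodel}

We recall the model of~\cite{GKZ22}, with the identity as the disutility function. Write $[n]=\{1,\dots,n\}$ and $[y]_+=\max\{0,y\}$. Each coefficient $\tilde a_j$, $j\in[n]$, is a fuzzy interval with a nominal value $\hat a_j$, spreads $\underline a_j,\overline a_j>0$ and shape parameters $z_{1j},z_{2j}>0$. At level $\lambda$, it can deviate from $\hat a_j$ downwards and upwards by at most
\[
\underline d_j(\lambda)=\underline a_j(1-\lambda^{z_{1j}}),\qquad \overline d_j(\lambda)=\overline a_j(1-\lambda^{z_{2j}}).
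\]
We are also given a budget $\overline\delta>0$ with a shape parameter $z>0$, a matrix $\pmb{B}\in\Rset^{n\times n}$ and $p\in[1,\infty]$. The cuts of the joint possibility distribution are the \emph{confidence sets}
\begin{equation}
\label{cuts}
\mathcal{C}(\lambda)=\{\pmb{a}\in\Rset^n:\ -\underline{\pmb{d}}(\lambda)\leq \pmb{a}-\hat{\pmb{a}}\leq\overline{\pmb{d}}(\lambda),\ \|\pmb{B}(\pmb{a}-\hat{\pmb{a}})\|_p\leq\overline\delta(1-\lambda^z)\},\quad\lambda\in[0,1].
\end{equation}
The ambiguity set $\mathcal{P}^\infty$ consists of the probability distributions ${\rm P}$ such that ${\rm P}(\mathcal{C}(\lambda))\geq1-\lambda$ for all $\lambda\in[0,1]$. For a positive integer $\ell$, the set $\mathcal{P}^\ell$ is defined by imposing this condition only for $\lambda\in\{0,1/\ell,\dots,1\}$. Given a risk level $\epsilon\in[0,1)$, we study the constraint
\begin{equation}
\label{cvar}
\sup_{{\rm P}\in\mathcal{P}^\ell}{\rm CVaR}^\epsilon_{\rm P}[\tilde{\pmb{a}}^T\pmb{x}]\leq b,
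\end{equation}
where $\ell$ is finite or infinite. Recall that ${\rm CVaR}^\epsilon$ is the average of the $(1-\lambda)$-quantiles over $\lambda\in(0,1-\epsilon)$ (see~\cite{AT02}).

Put $\lambda^{(\ell)}=\lfloor\ell\lambda\rfloor/\ell$ and $\lambda^{(\infty)}=\lambda$. Let $\mu_\ell$ be the distribution of $\lambda^{(\ell)}$ when $\lambda$ is uniform in $[0,1-\epsilon]$. Define
\[
h(\lambda,\pmb{x})=\max_{\pmb{a}\in\mathcal{C}(\lambda)}(\pmb{a}-\hat{\pmb{a}})^T\pmb{x},\qquad F_\ell(\pmb{x})=\int h(\lambda,\pmb{x})\,{\rm d}\mu_\ell(\lambda).
\]
Both functions are nonnegative. The following formula is standard for nested confidence sets.

\begin{obs}
The left-hand side of~(\ref{cvar}) equals $\hat{\pmb{a}}^T\pmb{x}+F_\ell(\pmb{x})$.
\end{obs}
\begin{proof}
If ${\rm P}\in\mathcal{P}^\ell$, then ${\rm P}(\mathcal{C}(\lambda^{(\ell)}))\geq1-\lambda$. So the $(1-\lambda)$-quantile of $(\tilde{\pmb{a}}-\hat{\pmb{a}})^T\pmb{x}$ is at most $h(\lambda^{(\ell)},\pmb{x})$. Conversely, let $\pmb{a}(\lambda)$ be the maximizer of least Euclidean norm in the definition of $h$, and let $U$ be uniform in $[0,1]$. The distribution of $\pmb{a}(U^{(\ell)})$ belongs to $\mathcal{P}^\ell$, because the confidence sets are nested. It attains almost all the quantile bounds, because $h$ is nonincreasing in $\lambda$.
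\end{proof}

A \emph{formulation of size} $r\geq1$ of a set $X\subseteq\Rset^n$ is a system in $\pmb{x}$ and auxiliary variables $\pmb{y}$, whose solution set projects onto $X$. It consists of any number of linear equations and of $r$ constraints
\begin{equation}
\label{form}
\Gamma_j(\pmb{x},\pmb{y})\in\mathcal{K}_j,\quad j\in[r],
\end{equation}
where $\Gamma_j$ is an affine map into $\Rset^3$ and $\mathcal{K}_j\subseteq\Rset^3$ is any convex set. A linear inequality, an exponential cone or a three-dimensional power cone contributes~1 to the size. A constraint $\|\pmb{u}\|_p\leq t$ with $\pmb{u}\in\Rset^m$ contributes at most $m$, since the norm can be accumulated one coordinate at a time. The coefficients may be arbitrary reals, and the time needed to find them is not counted.

For $\eta\geq0$, an \emph{$\eta$-formulation} of~(\ref{cvar}) is a formulation of some set $X$ such that
\begin{equation}
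\label{sandwich}
\{\pmb{x}:\hat{\pmb{a}}^T\pmb{x}+(1+\eta)F_\ell(\pmb{x})\leq b\}\subseteq X\subseteq\{\pmb{x}:\hat{\pmb{a}}^T\pmb{x}+F_\ell(\pmb{x})\leq b\}.
\end{equation}
It admits only feasible solutions, and it overestimates the protection term $F_\ell$ by a factor of at most $1+\eta$. It is also an $\eta'$-formulation for each $\eta'\geq\eta$. A $0$-formulation is called \emph{exact}.

Let $p^*$ be the exponent conjugate to $p$. For $\lambda<1$, convex duality gives
\begin{equation}
\label{dual}
h(\lambda,\pmb{x})=\min\{\overline{\pmb{d}}(\lambda)^T\pmb{\alpha}+\underline{\pmb{d}}(\lambda)^T\pmb{\beta}+\overline\delta(1-\lambda^z)\|\pmb{u}\|_{p^*}:\ \pmb{\alpha}-\pmb{\beta}+\pmb{B}^T\pmb{u}=\pmb{x},\ \pmb{\alpha},\pmb{\beta}\geq\pmb{0}\}.
\end{equation}
Each level thus costs $O(n)$, and for finite $\ell$ the constraint~(\ref{cvar}) has an exact formulation of size $O(n\ell)$. This is also the size of the systems in~\cite[Corollaries~1--3]{GKZ22}.

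\section{Bounding the size of a formulation}
\label{sectool}

In this section, we give a criterion for a set to have no small formulation. The first lemma is a version of the factorization theorem of~\cite{Y91,GPT13} for constraints of the form~(\ref{form}).

\begin{lem}
\label{lemfact}
Suppose that $X\neq\emptyset$ has a formulation of size $r$. Let $(\pmb{x}_J)$ be a finite family of points of $X$, and let $(\phi_\alpha)$ be a finite family of affine functions that are nonnegative on $X$. Then the matrix with entries $\phi_\alpha(\pmb{x}_J)$ is a sum of $r$ nonnegative matrices, each of rank at most~$4$.
\end{lem}
\begin{proof}
Let $\mathcal{Q}$ be the solution set of the formulation, and let $H$ be the affine space defined by its equations. Replacing $\mathcal{K}_j$ with $\Gamma_j(\mathcal{Q})$ does not change $\mathcal{Q}$. After this replacement, the map $\Gamma=(\Gamma_1,\dots,\Gamma_r)$ sends a relative interior point $\pmb{v}_0$ of $\mathcal{Q}$ into the relative interior of $\mathcal{K}=\mathcal{K}_1\times\dots\times\mathcal{K}_r$ (see~\cite[Theorem~6.6]{R70}).

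Regard $\phi_\alpha$ as a function of all the variables. If $\pmb{v},\pmb{v}'\in H$ and $\Gamma(\pmb{v})=\Gamma(\pmb{v}')$, then $\pmb{v}_0+t(\pmb{v}-\pmb{v}')\in\mathcal{Q}$ for all $t\in\Rset$. As $\phi_\alpha\geq0$ on $\mathcal{Q}$, this gives $\phi_\alpha(\pmb{v})=\phi_\alpha(\pmb{v}')$. Hence $\phi_\alpha=\psi_\alpha\circ\Gamma$ on $H$, where $\psi_\alpha$ is affine on $\Gamma(H)$ and nonnegative on $\Gamma(H)\cap\mathcal{K}$.

The affine space $\Gamma(H)$ meets the relative interior of $\mathcal{K}$. By Fenchel duality~\cite[Theorem~31.1]{R70}, $\psi_\alpha$ therefore extends to an affine function on $\Rset^{3r}$ that is nonnegative on $\mathcal{K}$. By distributing its constant term, we can write this extension as a sum of affine functions $\psi_{\alpha j}$ of the $r$ blocks, with $\psi_{\alpha j}\geq0$ on $\mathcal{K}_j$. Choose $\pmb{v}_J\in\mathcal{Q}$ that projects to $\pmb{x}_J$. The $r$ matrices with entries $\psi_{\alpha j}(\Gamma_j(\pmb{v}_J))$ are nonnegative and have the required sum. Their ranks are at most~4, which is the dimension of the space of affine functions on $\Rset^3$.
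\end{proof}

We now bound the number of terms in such a sum. A \emph{sunflower} is a family of sets in which all pairs have the same intersection, called the \emph{core}. The parts of the sets outside the core are the \emph{petals}. By the Erd\H{o}s--Rado lemma~\cite{ER60}, any family of more than $m!\,s^m$ sets of cardinality $m$ contains a sunflower with $s+1$ members. The use of sunflowers in lower bounds is classical~\cite{Ra85}. We combine it with bases of maximum volume, also known as barycentric spanners~\cite{AK08}.

\begin{lem}
\label{lemsun}
Let $\mathcal{A}$ be a family of $N\geq1$ subsets of a finite set $\mathcal{G}$, each of cardinality $m\geq2$. Put $L=\lceil81m^4\ln(64N)\rceil$. Let $M$ be a matrix with rows $\alpha\in\mathcal{A}$ and columns $J\subseteq\mathcal{G}$ such that
\[
1\leq M(\alpha,J)\leq2\ \text{ if }\alpha\cap J=\emptyset,\qquad M(\alpha,J)\leq\frac1{64L}\ \text{ if }|\alpha\cap J|=1.
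\]
If $M$ is a sum of $r$ nonnegative matrices of rank at most $4$, then $r\geq N/(4mL)^m$.
\end{lem}
\begin{proof}
Suppose that $M=M_1+\dots+M_r$ is such a sum and $r<N/(4mL)^m$. Let $J$ contain each element of $\mathcal{G}$ independently with probability $1/m$. For $i\in\{0,1\}$, put
\[
e^i_j(\alpha)=\E\big[M_j(\alpha,J)\,\pmb{1}_{[|\alpha\cap J|=i]}\big].
\]
Then $\sum_je^0_j(\alpha)\geq(1-1/m)^m\geq1/4$ and $\sum_je^1_j(\alpha)\leq1/(64L)$. Since $r<N$, for each $\alpha$ there is $j$ such that
\begin{equation}
\label{own}
e^0_j(\alpha)-8L\,e^1_j(\alpha)\geq\frac1{8N}.
\end{equation}
Some index $j$ satisfies~(\ref{own}) for more than $(4mL)^m\geq m!\,(4L)^m$ sets. Fix this $j$, and choose among these sets a sunflower with $4L+1$ members. For each member $\alpha$, define the nonnegative vector $g_\alpha=M_j(\alpha,\cdot)/e^0_j(\alpha)$. By this definition and~(\ref{own}),
\begin{equation}
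\label{norm}
\E\big[g_\alpha(J)\pmb{1}_{[\alpha\cap J=\emptyset]}\big]=1,\qquad
\E\big[g_\alpha(J)\pmb{1}_{[|\alpha\cap J|=1]}\big]\leq\frac1{8L},\qquad
g_\alpha(J)\pmb{1}_{[\alpha\cap J=\emptyset]}\leq16N.
\end{equation}

We remove from the sunflower disjoint groups $\mathcal{A}_1,\dots,\mathcal{A}_L$, one after another. In step $i$, we choose among the remaining vectors $g_\alpha$ a basis of their span that has maximum volume, and we let $\mathcal{A}_i$ consist of the corresponding sets. Since $|\mathcal{A}_i|\leq4$, some member $\alpha^*$ is never removed. By Cramer's rule, the coordinates of $g_{\alpha^*}$ in each of these bases lie in $[-1,1]$. All the vectors are nonnegative, so
\begin{equation}
\label{dom}
g_{\alpha^*}(J)\leq\sum_{\alpha\in\mathcal{A}_i}g_\alpha(J)\qquad\forall J\subseteq\mathcal{G},\ \forall i\in[L].
\end{equation}

Let $\mathcal{E}_i$ be the event that the petal of every member of $\mathcal{A}_i$ contains exactly one element of $J$. A petal has between $1$ and $m$ elements, so it has this property with probability at least $\frac1m(1-\frac1m)^{m-1}\geq\frac1{3m}$. The petals are disjoint. Hence the probability that none of $\mathcal{E}_1,\dots,\mathcal{E}_L$ occurs is at most $(1-(3m)^{-4})^L\leq1/(64N)$.

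If $\alpha^*\cap J=\emptyset$, then $J$ misses the core. If, in addition, $\mathcal{E}_i$ occurs, then $|\alpha\cap J|=1$ for all $\alpha\in\mathcal{A}_i$. From~(\ref{norm}) and~(\ref{dom}) we get
\[
1=\E\big[g_{\alpha^*}(J)\pmb{1}_{[\alpha^*\cap J=\emptyset]}\big]\leq\sum_{i\in[L]}\sum_{\alpha\in\mathcal{A}_i}\E\big[g_\alpha(J)\pmb{1}_{[|\alpha\cap J|=1]}\big]+\frac{16N}{64N}\leq\frac{4L}{8L}+\frac14<1,
\]
a contradiction.
\end{proof}

\section{Constructing a possibility distribution with no small formulation}
\label{seccon}

We call an instance of~(\ref{cvar}) \emph{standard} if $\hat a_j=0$ and $\underline a_j=\overline a_j=z_{1j}=z_{2j}=1$ for all $j\in[n]$, and $\overline\delta=1$, $z=2$, $b=1$. Every coefficient is then the symmetric triangular fuzzy interval with support $[-1,1]$, and
\begin{equation}
\label{std}
\mathcal{C}(\lambda)=(1-\lambda)\,\mathcal{D}_{\pmb{B}}(\lambda),\quad\text{where}\quad\mathcal{D}_{\pmb{B}}(\lambda)=\{\pmb{a}:\|\pmb{a}\|_\infty\leq1,\ \|\pmb{B}\pmb{a}\|_p\leq1+\lambda\}.
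\end{equation}
It remains to choose $\pmb{B}$. We first build a polytope whose parallel slices encode a matrix covered by Lemma~\ref{lemsun}. We then choose $\pmb{B}$ so that the budget constraint in~(\ref{std}) moves through these slices as $\lambda$ grows.

Fix positive integers $q,d,k$. Let $E_t=\{t\}\times[d]$ for $t\in[k]$, let $E=E_1\cup\dots\cup E_k$, and let $\mathcal{G}$ be the disjoint union of $[q]$ and $E$. A \emph{transversal} is a set $A\subseteq E$ with exactly one element in each $E_t$. Let $\mathcal{A}$ consist of the sets $\alpha=\{c\}\cup A$, where $c\in[q]$ and $A$ is a transversal. There are $qd^k$ such sets, each of cardinality $k+1$. For $J\subseteq\mathcal{G}$, define
\[
W(\alpha,J)=\pmb{1}_{[c\notin J]}\,(1-|A\cap J|)^2 .
\]
This is a variant of the matrix used in~\cite{FMPTW15}. It satisfies
\begin{equation}
\label{udisj}
W(\alpha,J)=1\ \text{ if }\alpha\cap J=\emptyset,\qquad W(\alpha,J)=0\ \text{ if }|\alpha\cap J|=1.
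\end{equation}

\subsection{An auxiliary polytope}

Put $\Delta=4d$ and $\zeta=1/(8\Delta^2)$. Let $\pmb{\omega}$ be the vector of the variables
\[
w_{t,s}\ \ (t\in[k],\ s\in\{0,\dots,\Delta\}),\qquad y^c_{ef}\ \ (c\in[q],\ e,f\in E),\qquad v_e\ \ (e\in E).
\]
Their number is $n_0=k(4d+1)+qk^2d^2+kd\leq7qk^2d^2$. To each $e=(t,i)\in E$ we assign the odd index $s(e)=2d+2i-1$, and we write $w_e$ for $w_{t,s(e)}$. Define the linear forms
\[
\tau=\sum_sw_{1,s},\qquad u_t=\frac1\Delta\sum_ss\,w_{t,s},\quad t\in[k].
\]
Let $S$ be the subspace of $\Rset^{n_0}$ given by the equations
\begin{align}
&\sum_sw_{t,s}=\tau&&\forall t\in[k],\label{p1}\\
&u_{t+1}=\sum_{s\text{ odd}}w_{t,s}&&\forall t\in[k-1],\label{p2}\\
&\sum_{e\in E_t,\,f\in E_{t'}}y^c_{ef}=\sum_{e,f\in E_1}y^c_{ef}&&\forall c\in[q],\ \forall t,t'\in[k],\label{p3}\\
&v_e+\sum_{c\in[q]}\sum_{f\in E}(y^c_{ef}+y^c_{fe})=w_e&&\forall e\in E,\label{p4}
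\end{align}
and let
\[
P=\{\pmb{\omega}\in S:\ \pmb{\omega}\geq\pmb{0},\ \tau(\pmb{\omega})=1\}.
\]
The variables $w$ form the counter, whose stage $t$ reads the $t$th digit of $u_1$. Through~(\ref{p4}), the digits decide which of the variables $y$ may be positive.

By~(\ref{p1}) and~(\ref{p4}), $P\subseteq[0,1]^{n_0}$. Also, $P$ contains a point $\pmb{\omega}^\circ$ whose coordinates are all at least
\[
\sigma=\frac1{16qkd^2}.
\]
Namely, take $w_{t,0}=w_{t,\Delta}=1/(2\Delta)$, all other $w_{t,s}$ equal to $1/\Delta$, $y^c_{ef}=\sigma$ and $v_e=1/(2\Delta)$. Both sides of~(\ref{p2}) are then $1/2$, and both sides of~(\ref{p4}) are $1/\Delta$.

For $J\subseteq\mathcal{G}$, define the linear form $\Phi_J=4u_1-\Psi-4\zeta^kY_J$, where
\[
\Psi=\sum_{t\in[k]}\zeta^{t-1}\sum_s\Big(\frac s\Delta\Big)^2w_{t,s},\qquad
Y_J=\sum_{c\in[q]\setminus J}\ \sum_{e,f\in E}\Big(\frac1k-\pmb{1}_{[e\in J]}\Big)\Big(\frac1k-\pmb{1}_{[f\in J]}\Big)y^c_{ef}.
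\]
On $P$ we have $0\leq u_1\leq1$, $0\leq\Psi\leq2$ and, by~(\ref{p4}), $|Y_J|\leq k/2$. Hence $|\Phi_J|\leq7$ on $P$.

The next lemma says that the maximum of $\Phi_J$ over a slice $u_1=u$ of $P$ does not depend on $J$. It also shows that each row of $W$ can be recovered from a whole interval of slices.

\begin{lem}
\label{lempoly}
There is a nondecreasing $8$-Lipschitz function $V:[0,1]\to[0,4]$ with the following properties.
\begin{enumerate}
\item[(i)] $\Phi_J(\pmb{\omega})\leq V(u_1(\pmb{\omega}))$ for all $\pmb{\omega}\in P$ and all $J$.
\item[(ii)] There is a continuous map $u\mapsto\pmb{\omega}(u)$ from $[0,1]$ to $P$ such that $u_1(\pmb{\omega}(u))=u$ and $\Phi_J(\pmb{\omega}(u))=V(u)$ for all $J$.
\item[(iii)] For each $\alpha\in\mathcal{A}$, there are a closed interval $I_\alpha\subseteq[0,1]$ of length $\Delta^{-k}$ and a vector $\pmb{\omega}_\alpha\in S$ with $u_1(\pmb{\omega}_\alpha)=0$, such that $\pmb{\omega}(u)+\pmb{\omega}_\alpha\in P$ for all $u\in I_\alpha$, and $\Phi_J(\pmb{\omega}_\alpha)=-\zeta^kW(\alpha,J)/k$ for all $J$.
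\end{enumerate}
\end{lem}
\begin{proof}
Let $Z,Q:[0,1]\to[0,1]$ be affine between consecutive multiples of $1/\Delta$, with $Z(s/\Delta)=s\bmod2$ and $Q(s/\Delta)=(s/\Delta)^2$. Define
\[
V_{k+1}=0,\qquad V_t(u)=Q(u)+\zeta V_{t+1}(Z(u))\ \text{ for }t\in[k],\qquad V(u)=4u-V_1(u).
\]
The function $Q$ is $2$-Lipschitz, $Z$ is $\Delta$-Lipschitz and $\zeta\Delta\leq1/2$. By induction, each $V_t$ is $4$-Lipschitz, nonnegative and zero at~$0$. So $V$ is nondecreasing, $8$-Lipschitz and takes values in $[0,4]$.

(i) Fix $\pmb{\omega}\in P$. For each $t$, choose $s_t\in\{0,\dots,\Delta-1\}$ with $s_t\leq\Delta u_t\leq s_t+1$, and put
\[
\kappa_t=\sum_s(s-s_t)(s-s_t-1)\,w_{t,s}\geq0.
\]
The function $s^2-(s-s_t)(s-s_t-1)$ is affine in $s$ and agrees with $s^2$ at $s_t$ and $s_t+1$. Since $1/\Delta^2=8\zeta$, we obtain
\begin{equation}
\label{psi}
\Psi=\sum_{t\in[k]}\zeta^{t-1}\big(Q(u_t)+8\zeta\kappa_t\big).
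\end{equation}
Next, consider the affine function that agrees with $s\bmod2$ at $s_t$ and $s_t+1$. At an integer $s$ whose distance from $\{s_t,s_t+1\}$ is $i\geq1$, it differs from $s\bmod2$ by at most $i+1\leq i(i+1)=(s-s_t)(s-s_t-1)$. Averaging with the weights $w_{t,s}$ and using~(\ref{p2}), we get $|u_{t+1}-Z(u_t)|\leq\kappa_t$ for $t<k$. Therefore
\[
V_t(u_t)\leq Q(u_t)+4\zeta\kappa_t+\zeta V_{t+1}(u_{t+1}),
\]
where the last term is absent for $t=k$. Multiply this inequality by $\zeta^{t-1}$, sum over $t$ and compare with~(\ref{psi}). This gives
\begin{equation}
\label{penalty}
\Psi\geq V_1(u_1)+4\sum_{t\in[k]}\zeta^t\kappa_t\geq V_1(u_1)+4\zeta^k\sum_{t\in[k]}\kappa_t.
\end{equation}

Only one of $s_t$ and $s_t+1$ is odd. So there is a transversal $A$ such that $s(e)\notin\{s_t,s_t+1\}$ for all $t$ and all $e\in E_t\setminus A$. For these elements the coefficient of $w_e$ in $\kappa_t$ is at least~2, whence $\sum_{e\in E\setminus A}w_e\leq\frac12\sum_t\kappa_t$. By~(\ref{p4}), the sum of all $y^c_{ef}$ with $(e,f)\notin A\times A$ is also at most $\frac12\sum_t\kappa_t$.

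For each $c$ and each block $E_t\times E_{t'}$, move the values of these variables to the only entry of the block that lies in $A\times A$. The coefficients of $Y_J$ belong to $[-1,1]$, so $Y_J$ changes by at most $\sum_t\kappa_t$. By~(\ref{p3}), the new entries of $y^c$ on $A\times A$ have a common value $\theta_c\geq0$. The new value of $Y_J$ is thus $\sum_{c\in[q]\setminus J}\theta_c(1-|A\cap J|)^2\geq0$. Consequently, $Y_J(\pmb{\omega})\geq-\sum_t\kappa_t$. Together with~(\ref{penalty}), this yields $\Phi_J(\pmb{\omega})\leq4u_1-V_1(u_1)=V(u_1)$.

(ii) Let $Z^{t}$ be the $t$-fold iterate of $Z$. Define $\pmb{\omega}(u)$ by
\[
w_{t,s}=\big[1-|\Delta Z^{t-1}(u)-s|\big]_+,\qquad y^c_{ef}=0,\qquad v_e=w_e.
\]
These are the weights of linear interpolation at $Z^{t-1}(u)$. Hence $u_t=Z^{t-1}(u)$, the point belongs to $P$, $\Psi=V_1(u)$ and $Y_J=0$.

(iii) Let $\alpha=\{c\}\cup A$, where $A=\{e_1,\dots,e_k\}$ and $e_t\in E_t$. The nonzero coordinates of $\pmb{\omega}_\alpha$ are $y^c_{ef}=1/(4k)$ for $e,f\in A$ and $v_e=-1/2$ for $e\in A$. Then $\pmb{\omega}_\alpha\in S$, the forms $\tau$, $u_1$ and $\Psi$ vanish at $\pmb{\omega}_\alpha$, and $Y_J(\pmb{\omega}_\alpha)=W(\alpha,J)/(4k)$. This gives the formula for $\Phi_J(\pmb{\omega}_\alpha)$.

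The point $\pmb{\omega}(u)+\pmb{\omega}_\alpha$ belongs to $P$ if $w_e\geq1/2$ for all $e\in A$, that is, if
\begin{equation}
\label{digits}
|\Delta Z^{t-1}(u)-s(e_t)|\leq\tfrac12\qquad\forall t\in[k].
\end{equation}
Let $I_k=[(s(e_k)-\frac12)/\Delta,\,(s(e_k)+\frac12)/\Delta]\subseteq[\frac12,1]$. For $t<k$, the function $Z$ maps the interval $[(s(e_t)-\frac12)/\Delta,\,s(e_t)/\Delta]\subseteq[\frac12,1]$ affinely onto $[\frac12,1]$, with slope $\Delta$. For $t=k-1,\dots,1$, let $I_t$ be the preimage of $I_{t+1}$ in this interval. Then $I_\alpha=I_1$ has length $\Delta^{-k}$, and all its points satisfy~(\ref{digits}).
\end{proof}

\subsection{The confidence sets}

Let $n\geq8qk^2d^2$, so that $n>n_0$, and put $\gamma=(1-\epsilon)/2$. Define a linear map $T:S\to\Rset^n$ by
\[
T\pmb{\omega}=\tau(\pmb{\omega})\pmb{1}-(\pmb{\omega},0,\dots,0).
\]
It is injective, because the last coordinate of $T\pmb{\omega}$ is $\tau(\pmb{\omega})$. We first analyze the following degenerate counterparts of $\mathcal{D}_{\pmb{B}}(\lambda)$ and $F_\ell$:
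\begin{align*}
\mathcal{D}(\lambda)&=\{T\pmb{\omega}:\ \pmb{\omega}\in S,\ \|T\pmb{\omega}\|_\infty\leq1,\ |\tau(\pmb{\omega})+\gamma u_1(\pmb{\omega})|\leq1+\lambda\},\\
F^*(\pmb{x})&=\int(1-\lambda)\max_{\pmb{a}\in\mathcal{D}(\lambda)}\pmb{a}^T\pmb{x}\ {\rm d}\mu_\ell(\lambda).
\end{align*}

\begin{lem}
\label{lemslack}
Let $\Delta^k/\gamma\leq\ell\leq\infty$. There are vectors $\pmb{x}_J$, $J\subseteq\mathcal{G}$, vectors $\pmb{a}_\alpha$, $\alpha\in\mathcal{A}$, and a number $\rho\geq(1-\epsilon)/(2560\,n\,(8d)^{3k})$ such that
\[
F^*(\pmb{x}_J)=1,\qquad\pmb{a}_\alpha^T\pmb{x}\leq F^*(\pmb{x})\ \ \forall\pmb{x}\in\Rset^n,\qquad1-\pmb{a}_\alpha^T\pmb{x}_J=\rho\,W(\alpha,J).
\]
\end{lem}
\begin{proof}
Put $u(\lambda)=\min\{1,\lambda/\gamma\}$ and $R=40/(\gamma\sigma)$. Since $P\subseteq[0,1]^{n_0}$, we have
\begin{equation}
\label{slice}
T\pmb{\omega}\in\mathcal{D}(\lambda)\quad\text{whenever }\pmb{\omega}\in P\text{ and }u_1(\pmb{\omega})=u(\lambda).
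\end{equation}
We claim that, for all $J$ and $\lambda$,
\begin{equation}
\label{value}
\max\{\Phi_J(\pmb{\omega})+R\tau(\pmb{\omega}):\ \pmb{\omega}\in S,\ T\pmb{\omega}\in\mathcal{D}(\lambda)\}=V(u(\lambda))+R.
\end{equation}
This value is attained at $\pmb{\omega}(u(\lambda))$. Conversely, let $T\pmb{\omega}\in\mathcal{D}(\lambda)$ and $\xi=1-\tau(\pmb{\omega})$. The condition $\|T\pmb{\omega}\|_\infty\leq1$ gives $\xi\geq0$ and $\pmb{\omega}\geq-\xi\pmb{1}$. Hence $\pmb{\omega}+(\xi/\sigma)\pmb{\omega}^\circ$ is nonnegative, and it equals $(1-\xi+\xi/\sigma)\pmb{\omega}'$ for some $\pmb{\omega}'\in P$. Thus
\[
\pmb{\omega}-\pmb{\omega}'=(\xi/\sigma-\xi)\pmb{\omega}'-(\xi/\sigma)\pmb{\omega}^\circ .
\]
It follows that $|u_1(\pmb{\omega})-u_1(\pmb{\omega}')|\leq2\xi/\sigma$ and $|\Phi_J(\pmb{\omega})-\Phi_J(\pmb{\omega}')|\leq14\xi/\sigma$. The last condition in $\mathcal{D}(\lambda)$ gives $u_1(\pmb{\omega})\leq(\lambda+\xi)/\gamma$. As $u_1(\pmb{\omega}')\leq1$, we get $u_1(\pmb{\omega}')\leq u(\lambda)+3\xi/(\gamma\sigma)$. By Lemma~\ref{lempoly}(i),
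\[
\Phi_J(\pmb{\omega})\leq V(u(\lambda))+\frac{24\xi}{\gamma\sigma}+\frac{14\xi}\sigma\leq V(u(\lambda))+R\xi,
\]
which proves~(\ref{value}).

Let $K=\int(1-\lambda)(V(u(\lambda))+R)\,{\rm d}\mu_\ell(\lambda)$, so $0<K\leq2R$. Since $T$ is injective, there is $\pmb{x}_J\in\Rset^n$ such that $\pmb{x}_J^TT\pmb{\omega}=(\Phi_J(\pmb{\omega})+R\tau(\pmb{\omega}))/K$ for all $\pmb{\omega}\in S$. By~(\ref{value}), $F^*(\pmb{x}_J)=1$.

Consider now the interval of levels $\gamma I_\alpha\subseteq[0,\gamma]$. If $\ell=\infty$, then $\mu_\ell(\gamma I_\alpha)=\Delta^{-k}/2$. If $\ell$ is finite, then $\ell\gamma\Delta^{-k}\geq1$, so the interval contains at least $\lfloor\ell\gamma\Delta^{-k}\rfloor\geq\ell\gamma\Delta^{-k}/2$ multiples of $1/\ell$. Each of them has mass $1/(2\gamma\ell)$, because $\gamma+1/\ell\leq2\gamma=1-\epsilon$. In both cases $\mu_\ell(\gamma I_\alpha)\geq\Delta^{-k}/4$. Since $1-\lambda\geq1/2$ on this interval, there is $\theta_\alpha\in(0,1]$ such that
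\[
\theta_\alpha\int_{\gamma I_\alpha}(1-\lambda)\,{\rm d}\mu_\ell(\lambda)=\frac{\Delta^{-k}}8 .
\]
Define
\[
\pmb{a}_\alpha=\int(1-\lambda)\,T\Big(\pmb{\omega}(u(\lambda))+\theta_\alpha\pmb{1}_{[\lambda\in\gamma I_\alpha]}\,\pmb{\omega}_\alpha\Big)\,{\rm d}\mu_\ell(\lambda).
\]
By Lemma~\ref{lempoly}(iii) and the convexity of $P$, the argument of $T$ satisfies the assumptions of~(\ref{slice}). Hence $\pmb{a}_\alpha^T\pmb{x}\leq F^*(\pmb{x})$ for all $\pmb{x}$. By Lemma~\ref{lempoly}(ii) and~(iii), $\pmb{a}_\alpha^T\pmb{x}_J=1-\rho W(\alpha,J)$, where $\rho=(\zeta/\Delta)^k/(8kK)$. Finally, $\Delta/\zeta=(8d)^3$ and
\[
8kK\leq16kR=\frac{2560\cdot8qk^2d^2}{1-\epsilon}\leq\frac{2560\,n}{1-\epsilon}.\qedhere
\]
\end{proof}

We can now prove our main result.

\begin{thm}
\label{thmmain}
Let $\epsilon\in[0,1)$ and $p\in[1,\infty]$. Let $q,d,k$ be positive integers, $n\geq8qk^2d^2$ and $2(4d)^k/(1-\epsilon)\leq\ell\leq\infty$. Put
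\[
L=\lceil81(k+1)^4\ln(64qd^k)\rceil,\qquad\eta_0=\frac{1-\epsilon}{2^{21}\,L\,n\,(8d)^{3k}}.
\]
Then there is a standard instance with $n$ coefficients and a nonsingular matrix $\pmb{B}$, for which every $\eta_0$-formulation of~(\ref{cvar}), in particular every exact one, has size at least
\begin{equation}
\label{bound}
\frac{qd^k}{(4(k+1)L)^{k+1}}.
\end{equation}
\end{thm}
\begin{proof}
Choose $\pmb{f}\in\Rset^n$ such that $\pmb{f}^TT\pmb{\omega}=\tau(\pmb{\omega})+\gamma u_1(\pmb{\omega})$ on $S$. Let the rows of a matrix $\pmb{G}$ form a basis of the orthogonal complement of $T(S)$. The vector $\pmb{f}$ is not orthogonal to $T(S)$, so it is independent of these rows. Complete $\pmb{f}^T$ and the rows of $\pmb{G}$ to a basis of $\Rset^n$ with the rows of a matrix $\pmb{G}'$. For $\nu>0$, the matrix
\[
\pmb{B}=\begin{pmatrix}\pmb{f}^T\\ \nu\,\pmb{G}\\ \nu^{-1}\pmb{G}'\end{pmatrix}
\]
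is nonsingular. We claim that, if $\nu$ is large enough, then
\begin{equation}
\label{compare}
F^*(\pmb{x})\leq(1+\eta_0)F_\ell(\pmb{x})\ \ \forall\pmb{x}\in\Rset^n,\qquad F_\ell(\pmb{x}_J)\leq1+\eta_0\ \ \forall J\subseteq\mathcal{G}.
\end{equation}
For large $\nu$, we have $\nu^{-1}\|\pmb{G}'\pmb{a}\|_1\leq\eta_0$ on the cube $[-1,1]^n$. Each $\pmb{a}\in\mathcal{D}(\lambda)$ then satisfies $\|\pmb{B}\pmb{a}\|_p\leq1+\lambda+\eta_0$. Hence $\mathcal{D}(\lambda)\subseteq(1+\eta_0)\mathcal{D}_{\pmb{B}}(\lambda)$, and the first inequality follows from~(\ref{std}). On the other hand,
\[
\mathcal{D}_{\pmb{B}}(\lambda)\subseteq\{\pmb{a}:\ \|\pmb{a}\|_\infty\leq1,\ |\pmb{f}^T\pmb{a}|\leq1+\lambda,\ \|\pmb{G}\pmb{a}\|_\infty\leq2/\nu\}.
\]
As $\nu\to\infty$, the compact sets on the right decrease to $\mathcal{D}(\lambda)$. By dominated convergence, $\limsup_{\nu\to\infty}F_\ell(\pmb{x}_J)\leq F^*(\pmb{x}_J)=1$. There are finitely many sets $J$, so~(\ref{compare}) holds for some $\nu$, which we now fix.

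Let $X$ satisfy~(\ref{sandwich}) with $\eta=\eta_0$. By~(\ref{compare}) and Lemma~\ref{lemslack}, the points $\pmb{x}_J'=\pmb{x}_J/(1+\eta_0)^2$ belong to $X$, and the affine functions
\[
\phi_\alpha(\pmb{x})=\frac{(1+\eta_0)^2}\rho\,\big(1+\eta_0-\pmb{a}_\alpha^T\pmb{x}\big)
\]
are nonnegative on $X$. Furthermore,
\[
\phi_\alpha(\pmb{x}'_J)=W(\alpha,J)+\frac{(1+\eta_0)^3-1}\rho .
\]
The last term is positive and at most $7\eta_0/\rho\leq7\cdot2560/(2^{21}L)\leq1/(64L)$. By~(\ref{udisj}), this matrix satisfies the assumptions of Lemma~\ref{lemsun} with $N=qd^k$ and $m=k+1$. Lemmas~\ref{lemfact} and~\ref{lemsun} give~(\ref{bound}).
\end{proof}

\begin{rem}
For $p=2$, we have $\|\pmb{B}\pmb{a}\|_2=\|\pmb{\Sigma}^{-1/2}\pmb{a}\|_2$ with the positive definite matrix $\pmb{\Sigma}=(\pmb{B}^T\pmb{B})^{-1}$. So the deviation function has the form used in~\cite[Corollary~3]{GKZ22}, although our spreads are not tied to the diagonal of $\pmb{\Sigma}$.
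\end{rem}

\begin{rem}
Negative decision variables are not needed. If $T\pmb{\omega}$ is replaced with $(T\pmb{\omega},-T\pmb{\omega})$, then the number of coefficients doubles and all $\pmb{x}_J$ can be chosen nonnegative. The same proof then gives~(\ref{bound}) when the first inclusion in~(\ref{sandwich}) is required only for $\pmb{x}\geq\pmb{0}$.
\end{rem}

\section{Size of formulations of CVaR constraint}
\label{secsize}

In this section, we choose the parameters in Theorem~\ref{thmmain}. We fix $\epsilon\in[0,1)$, $p\in[1,\infty]$ and $\vartheta\in(0,1)$. The hidden constants, and the meaning of ``large'' and ``small'', may depend on them.

\subsection{The discretized ambiguity set}

Let $\ell$ be a large integer and $n\geq\ell^\vartheta$. Take
\[
k=\lceil4/\vartheta\rceil,\qquad d=\Big\lfloor\tfrac14\big((1-\epsilon)\ell/2\big)^{1/k}\Big\rfloor,\qquad q=\Big\lfloor\frac n{8k^2d^2}\Big\rfloor .
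\]
Then $d=\Theta(\ell^{1/k})$ and $8k^2d^2=O(\ell^{\vartheta/2})$. So $d,q\geq1$, and the assumptions of Theorem~\ref{thmmain} hold. We have $qd^k=\Theta(n\ell^{1-2/k})$ with $2/k\leq\vartheta/2$, while the denominator of~(\ref{bound}) is $O(\log^{k+1}(n\ell))$. This leads to the following corollary.

\begin{cor}
\label{corexact}
For all large $\ell$ and all $n\geq\ell^\vartheta$, there is a standard instance with $n$ coefficients for which every exact formulation of~(\ref{cvar}) has size at least $(n\ell)^{1-\vartheta}$.
\end{cor}

Thus, for general $\pmb{B}$, neither exponent in the bound $O(n\ell)$ can be lowered. The exponent of $\ell$ cannot be lowered even at the cost of a higher power of $n$. Indeed, taking $n=\lceil\ell^\vartheta\rceil$ with a small $\vartheta$ excludes the size $O(n^C\ell^{1-c})$ for any constants $C,c>0$.

\subsection{The original ambiguity set}

One may try to avoid the grid and approximate the constraint with $\ell=\infty$ directly. For a small $\eta>0$, take
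\[
q=1,\qquad k=\lceil1/\vartheta\rceil,\qquad d=\lfloor\eta^{-1/(3k+3)}\rfloor,\qquad n=8k^2d^2 .
\]
Then $L=\Theta(\log d)$ and $\eta_0=\Theta(d^{-3k-2}/\log d)$, so $\eta\leq d^{-3k-3}\leq\eta_0$. The bound~(\ref{bound}) is at least $d^{k-1}=\Theta(\eta^{-1/3+2/(3k+3)})$, and $n=\Theta(\eta^{-2/(3k+3)})$. Since $2/(3k+3)<\vartheta$, we get:

\begin{cor}
\label{corapprox}
Let $\ell=\infty$. For every small $\eta>0$, there is a standard instance with $n\leq\eta^{-\vartheta}$ coefficients for which every $\eta$-formulation of~(\ref{cvar}) has size at least $\eta^{-1/3+\vartheta}$. In particular, the size of $\eta$-formulations cannot be bounded by a polynomial in $n$ and $\log(1/\eta)$.
\end{cor}

We can also let $k$ grow. For a large $n$, take $q=1$, $k=\lfloor(n/8)^{1/16}\rfloor$ and $d=k^7$. Then $4(k+1)L=O(k^6\log k)$, which is at most $d/4$. So~(\ref{bound}) is at least $4^{k+1}/d\geq2^k$. Moreover, $\log(1/\eta_0)=O(k\log k)$, so $\eta_0\geq2^{-n}$.

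\begin{cor}
\label{corexp}
Let $\ell=\infty$. For all large $n$, there is a standard instance with $n$ coefficients for which every $2^{-n}$-formulation of~(\ref{cvar}) has size $2^{\Omega(n^{1/16})}$.
\end{cor}

\begin{rem}
The Minkowski integral of the slices $\{\pmb{\omega}\in P:u_1(\pmb{\omega})=u\}$ over $u\in[0,1]$ is the \emph{monotone path polytope} of $P$ in direction $u_1$~\cite{BS92}. By Lemma~\ref{lempoly}, it satisfies the inequalities $\Phi_J\leq\int_0^1V(u)\,{\rm d}u$ and contains the points $\int_0^1\pmb{\omega}(u)\,{\rm d}u+\Delta^{-k}\pmb{\omega}_\alpha$. The resulting slacks form a positive multiple of the transpose of $W$. Apply Lemmas~\ref{lemfact} and~\ref{lemsun} with the parameters of Corollary~\ref{corexp}. It follows that a polytope with at most $n$ facets can have a monotone path polytope of extension complexity $2^{\Omega(n^{1/16})}$.
\end{rem}

\section{Choosing the confidence levels}
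\label{seclev}

Corollary~\ref{corexact} shows that, in the worst case, little can be saved once the uniform grid has been chosen. In this section, we show what can be saved by choosing other levels. Consider first the standard instance with $n=1$, $\pmb{B}=1$ and $\epsilon=0$. Here $h(\lambda,x)=(1-\lambda)|x|$ and $F_\ell=(1+1/\ell)F_\infty$. So the uniform grid needs $1/\eta$ levels to reach the relative error $\eta$.

Given a positive integer $m$, put $t_i=\sin^2(i\pi/(2m))$ for $i=0,\dots,m$. Define weights and levels by
\begin{equation}
\label{rule}
c_i=t_i-t_{i-1},\qquad\lambda_i=(1-\epsilon)\exp\Big(\frac1{c_i}\int_{t_{i-1}}^{t_i}\ln t\,{\rm d}t\Big),\qquad i\in[m].
\end{equation}
The error rate $m^{-2}$ is classical for quadrature of convex functions (see, e.g.,~\cite{N93}). The function $h$ need not be convex or concave in $\lambda$. It is, however, concave in $\ln\lambda$ for all values of the shape parameters, and this gives a one-sided relative bound.

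\begin{thm}
\label{thmrule}
For all confidence sets of the form~(\ref{cuts}), all $\epsilon\in[0,1)$ and all $\pmb{x}\in\Rset^n$, the rule~(\ref{rule}) satisfies
\[
F_\infty(\pmb{x})\leq\sum_{i\in[m]}c_i\,h(\lambda_i,\pmb{x})\leq\Big(1+\frac{15}{m^2}\Big)F_\infty(\pmb{x}).
\]
\end{thm}
\begin{proof}
Let $\varphi(s)=h((1-\epsilon)e^{-s},\pmb{x})$ for $s>0$. For every $z>0$, the function $1-(1-\epsilon)^ze^{-zs}$ is concave in $s$. By~(\ref{cuts}), the set of pairs $(s,\pmb{a})$ with $\pmb{a}\in\mathcal{C}((1-\epsilon)e^{-s})$ is therefore convex, and so $\varphi$ is concave. It is also bounded, nonnegative and nondecreasing. We have $F_\infty(\pmb{x})=\int_0^1\varphi(-\ln t)\,{\rm d}t$. The rule replaces $-\ln t$ with its average on each interval $[t_{i-1},t_i]$. Hence the first inequality is Jensen's inequality.

A function $\varphi$ with these properties is the sum of a nonnegative constant and an integral of the functions $\min\{s,-\ln v\}$, $v\in(0,1)$, with respect to a nonnegative measure. The rule is exact for constants. It thus suffices to prove the second inequality for $\varphi(s)=\min\{s,-\ln v\}$, in which case $\int_0^1\varphi(-\ln t)\,{\rm d}t=1-v$. Choose $i$ with $v\in[t_{i-1},t_i]$. The rule is exact on all other intervals, so its error equals
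\[
\min\Big\{\int_{t_{i-1}}^v\ln\frac vt\,{\rm d}t,\ \int_v^{t_i}\ln\frac tv\,{\rm d}t\Big\}\leq\min\Big\{\frac{(v-t_{i-1})^2}v,\ \frac{(t_i-v)^2}{2v}\Big\}.
\]
Here we used $1-1/y\leq\ln y\leq y-1$ and the fact that the first integral is $v-t_{i-1}-t_{i-1}\ln(v/t_{i-1})$, or $v$ if $t_{i-1}=0$.

Put $\beta=\pi/(2m)$. Sine and cosine are $1$-Lipschitz, so $\sqrt v-\sqrt{t_{i-1}}\leq\beta$ and $\sqrt{1-v}-\sqrt{1-t_i}\leq\beta$. Hence $v-t_{i-1}\leq2\beta\sqrt v$ and $t_i-v\leq2\beta\sqrt{1-v}$. Considering the cases $v\leq1/3$ and $v\geq1/3$, we bound the error by
\[
\min\{4\beta^2,\ 2\beta^2(1-v)/v\}\leq6\beta^2(1-v)\leq\frac{15}{m^2}(1-v).\qedhere
\]
\end{proof}

Taking $m=\lceil\sqrt{15/\eta}\,\rceil$ and applying~(\ref{dual}) at each level, we obtain:

\begin{cor}
\label{corupper}
Let $\ell=\infty$ and $\eta\in(0,1]$. For all confidence sets of the form~(\ref{cuts}), the constraint~(\ref{cvar}) has an $\eta$-formulation of size $O(n/\sqrt\eta)$. It is linear for $p\in\{1,\infty\}$, and it is a second-order cone formulation for $p=2$.
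\end{cor}

For example, the relative error $10^{-4}$ is guaranteed by 388 levels, while the uniform grid can require 10\,000. The usual argument with a function that vanishes at all nodes shows that the order $m^{-2}$ is optimal for rules of this kind.

\begin{obs}
Fix $\epsilon\in[0,1)$. For each $m\geq2$, there is an instance with $\pmb{B}=\pmb{I}$, $p=1$ and $n=O(\log m)$ that has the following property. For any levels $\lambda_1,\dots,\lambda_m\in[0,1]$ and any real weights $c_1,\dots,c_m$, there is $\pmb{x}\in\{0,1\}^n$ at which $\sum_ic_ih(\lambda_i,\pmb{x})$ approximates $F_\infty(\pmb{x})$ with relative error $\Omega(m^{-2})$.
\end{obs}
\begin{proof}
Let $n$ be the smallest integer such that $\beta=2^{1-n}$ satisfies $2(m+1)\beta\leq(1-\epsilon)/2$. Then $\beta=\Theta(1/m)$. Take the data of a standard instance, except that $\underline a_j=\overline a_j=2^{1-j}$. For each multiple $s\in[0,1)$ of $\beta$, there is $\pmb{x}_s\in\{0,1\}^n$ with $\sum_j\overline a_j(\pmb{x}_s)_j=1+s$. It satisfies
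\[
h(\lambda,\pmb{x}_s)=\min\{(1-\lambda)(1+s),\,1-\lambda^2\}=(1-\lambda)(1+\min\{s,\lambda\}).
\]
One of the $m+1$ open intervals $(2i\beta,(2i+2)\beta)$, $i=0,\dots,m$, contains no level. Let $s$ be its center. The function
\[
2h(\lambda,\pmb{x}_s)-h(\lambda,\pmb{x}_{s-\beta})-h(\lambda,\pmb{x}_{s+\beta})=(1-\lambda)\,[\beta-|\lambda-s|]_+
\]
vanishes at all the levels, and its integral with respect to $\mu_\infty$ is at least $\beta^2/2$. So the error is at least $\beta^2/8$ at one of the three vectors. At each of them $0<F_\infty\leq1$.
\end{proof}

\section{Conclusions}

We have examined how small a deterministic equivalent of the possibilistic CVaR constraint can be. For a general interaction matrix and $n\geq\ell^\vartheta$, dualizing every confidence set separately, as in~\cite{GKZ21,GKZ22}, is nearly optimal in the worst case among formulations built from convex constraints of dimension at most three. A real saving comes from the choice of levels. For membership functions of power type, it reduces their number from $1/\eta$ to $O(\eta^{-1/2})$, and this order is optimal for weighted sums of levels.

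Three questions remain open. First, if a factor polynomial in $n$ is allowed, then the best exponent of $1/\eta$ for arbitrary $\eta$-formulations lies between $1/3$ and $1/2$, and we have not determined it. Second, our matrices $\pmb{B}$ are ill-conditioned, so it would be useful to know whether weak interactions allow smaller formulations. Third, our bounds do not cover semidefinite constraints of large order.

\end{document}
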